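# *Sharp limits to faster-than-root-n rank testing of equality between two transformations*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random inputs are observed through two unknown increasing transformations. The tests of Boutahar and Pommeret detect a smooth difference of size $n^{-\beta}$ between the transformations when $\beta<1/2$. We determine how far rank tests can raise this exponent at the most favourable input distributions. For bounded densities the answer is $3/2$. It is reached, up to a logarithmic factor, by a fixed pair of positive $C^\infty$ densities. For $s$-Hölder densities on $[0,1]$ bounded away from zero, $0<s<1$, and differences vanishing at the endpoints, the answer is $(3-s)/(2+2s)$, with no logarithmic factor. When the difference is measured on the input scale, the lower bounds extend to all tests at a least favourable transformation. The exponents are the same whether the input distributions are known or only sampled.

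## 1 Introduction

In the classical two-sample problem one observes $n$ copies of each of
$$X=Y,\qquad \tilde X=\tilde Y+\delta, \tag{1}$$
where $Y$ and $\tilde Y$ have a common density. When its Fisher information is finite, the smallest detectable shift has order $n^{-1/2}$, and rank tests attain this order (Hájek and Šidák [4]). Singular densities allow faster rates (Ibragimov and Has'minskii [5]), and rank tests for such densities were studied by Janssen and Mason [6]. More recently, Compton and Valiant [3] and Wang and Gao [14] obtained the fast rates in location estimation with an unknown symmetric log-concave density.

Boutahar and Pommeret [1] considered a wider model, in which the inputs $Y$ and $\tilde Y$ have possibly different densities $p$ and $q$, and
$$X=g(Y),\qquad \tilde X=\tilde g(\tilde Y). \tag{2}$$
We take $g$ and $\tilde g$ to be unknown, continuous and strictly increasing. The null hypothesis is $H_0:g=\tilde g$. There are two sampling schemes.

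- *Case 1.* The densities $p,q$ are known, and the two outputs are sampled.
- *Case 2.* The densities are unknown, and the two inputs are sampled as well.

Throughout, all samples are independent and of size $n$. For positive smooth densities, Proposition 2.5 of [1] states that the proposed tests detect a difference of order $n^{-\beta}$ if $\beta<1/2$, and have trivial power if $\beta>1/2$. For Gaussian inputs and a shift, no test improves on this exponent. But the inputs of a system can often be chosen. We ask how small a difference can be detected at the best pair of inputs.

We consider the alternatives
$$H_1:\quad \tilde g(y)=g\big(y+\delta k(y)\big),\qquad 0<\delta\le 1/2, \tag{3}$$
where $k$ is always a $C^2$ function with $|k|,|k'|,|k''|\le1$. When $g$ is the identity, these are local alternatives of the form used in [1]. A *rank test* is one that uses the outputs only through their pooled ranks. Our results are the following, and they hold in both cases.

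- If $p,q\le L$, the power of a rank test exceeds its size by at most $36Ln^{3/2}\delta$ (Proposition 2.1). For one pair of bounded positive $C^\infty$ densities, a rank test detects every shift $\delta_n\to0$ with $\delta_n\gg n^{-3/2}\log^3n$ (Proposition 4.1). With $g$ the identity, this pair satisfies the assumptions of [1].
- If $p,q$ are $s$-Hölder and bounded away from zero on $[0,1]$, with $0<s<1$, and $k(0)=k(1)=0$, the bound becomes $Cn^{\beta_s}\delta$, where
$$\beta_s=\frac{3-s}{2+2s}$$
(Proposition 2.2). For one such pair, a rank test detects every such $k$ that is not identically zero on $[0,1]$, whenever $\delta_n\to0$ and $\delta_n\gg n^{-\beta_s}$ (Proposition 4.2).
- For an arbitrary test, both bounds hold for the infimum over $g$ of power minus size (Proposition 2.3).

Our tests have the prescribed level for every $n$ and all continuous input distributions. Their fast rates are proved for the inputs that we construct. The exponent $\beta_s$ is specific to model (2): equal inputs cannot reach it (Remark 2.1), while knowledge of $g$ would allow a larger one (Remark 4.1).

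Several ingredients are known. Under $H_0$ the inputs and the outputs have the same ROC curve, and Venkatraman [12] gave a permutation test for comparing two such curves. Our statistic extends the runs statistic of Wald and Wolfowitz [13]. The Poisson words used below appear in Chang *et al.* [2], as signatures of monotone paths. The reduction to ranks by Ramsey's theorem follows an idea of Moran *et al.* [10]. We know of no earlier work giving either of the two exponents for this problem.

Section 2 contains the lower bounds, Section 3 the test, and Section 4 the two examples.

## 2 The lower bounds

Label the first sample $+1$ and the second $-1$. Their *word* $w$ is the sequence of labels read in increasing order of the observations. For $0\le t\le1/2$ put
$$\tau_t(y)=y+tk(y),\qquad k_t=k\circ\tau_t^{-1},\qquad q_t=(q/\tau_t')\circ\tau_t^{-1}.$$
When $\tilde g=g\circ\tau_t$, the output word is distributed as the word of two samples from $p$ and $q_t$, whatever $g$ is. Let $d_n(\delta)$ be the total variation distance between its laws at $t=0$ and $t=\delta$.

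Write $\Pi(g,t)$ for the rejection probability of a test. Given the word, the ranks are uniformly distributed, and the input samples are independent of the outputs. Hence every rank test satisfies
$$|\Pi(g,\delta)-\Pi(g,0)|\le d_n(\delta).$$
The additive alternative $\tilde g=g+\delta\,k\circ g$ is covered too, on taking for $p,q$ the densities of $g(Y)$ and $g(\tilde Y)$.

The *Poisson word* of intensity $\lambda$ is obtained with independent Poisson$(\lambda/2)$ sample sizes, and $E_t$ denotes expectation for this word. We use two facts about a Poisson process $\mathcal P$ with intensity measure $\iota$ (see [7]). The first is Mecke's formula
$$E\sum_{x\ne x'\in\mathcal P}\psi(x,x',\mathcal P)=\iint E\,\psi(x,x',\mathcal P\cup\{x,x'\})\,\iota(dx)\iota(dx'),$$
with its one-point analogue. The second is the Poincaré inequality
$$\operatorname{Var}\psi(\mathcal P)\le\int E|\psi(\mathcal P\cup\{x\})-\psi(\mathcal P)|^2\,\iota(dx).$$

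In this section $\lambda=2n$. Both Poisson sizes are then at least $n$ with a probability that is at least $1/4$ and does not depend on $t$. On this event, keeping $n$ random letters of each sign gives the fixed-size word. Therefore
$$d_n(\delta)\le4\sup_{0\le f\le1}|E_\delta f(w)-E_0f(w)|. \tag{4}$$

Write $[f]_s=\sup_{u\ne v}|f(u)-f(v)|/|u-v|^s$. The letters $c,C$ denote positive constants that do not depend on $n$, $\delta$ or $t$. We consider two assumptions.

- $(B_1)$ $p,q\le L$ on $\mathbb R$.
- $(B_2)$ $p,q$ are densities on $[0,1]$ with $1/L\le p,q\le L$ and $[p]_s,[q]_s\le L$, where $0<s<1$; and $k(0)=k(1)=0$.

### 2.1 The two input densities are bounded

**Proposition 2.1.** *Under $(B_1)$, $d_n(\delta)\le36Ln^{3/2}\delta$.*

**Proof.** The distance $d_n(\delta)$ is continuous in $(p,q)$ for the $L^1$ norm. We can approximate $p,q$ by smooth compactly supported densities bounded by $L+o(1)$, so we assume that they are of this kind.

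Put $a_+=np$ and $a_-=nq_t$. Then $a_\pm\le2Ln$ and $\partial_ta_-=-(k_ta_-)'$. A Poisson word $w$ of length $N$ has probability
$$e^{-2n}\int_{y_1<\dots<y_N}\prod_ia_{w_i}(y_i)\,dy .$$
Differentiate in $t$ a factor with $w_i=-1$, and integrate it over $y_i$. The result is $(k_ta_-)(y_{i-1})-(k_ta_-)(y_{i+1})$, where $y_0=-\infty$ and $y_{N+1}=\infty$. The two terms produced by adjacent letters $--$ cancel, and the remaining terms give
$$\frac d{dt}E_tf=\int (k_ta_+a_-)(y)\,E_t\big[f(w^{y,+-})-f(w^{y,-+})\big]\,dy. \tag{5}$$
Here $w^{y,+-}$ is the word with the two letters $+-$ inserted at position $y$. Termwise differentiation is valid because the words of length $N$ contribute at most $K^N/N!$, for some $K$ independent of $t$ and $N$.

Fix $t$ and cut the line into $2n$ intervals of mass one for $a_++a_-$. Their words $v_1,\dots,v_{2n}$ are independent. Let $f_j(v)$ be the mean of $f-E_tf$ when $v_j$ is replaced by $v$. By orthogonality,
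$$\sum_jE f_j(v_j)^2\le\operatorname{Var}f\le1/4 .$$
In the part of (5) over the $j$th interval, $f$ may be replaced by $f_j$.

This interval contains a Poisson(1) number $N$ of points, which leave $N+1$ gaps. Let $\pi_i$ be the integral of $\min(a_+,a_-)$ over gap $i$, and let $v^i$ be $v_j$ with $+-$ inserted in that gap. The integral of $a_+(y)a_-(y')$ over $y<y'$ in the gap is at least $\pi_i^2/2$.

Apply Mecke's formula to the sum of $f_j(v_j)^2/(|v_j|-1)$ over the occurrences of $+-$ in $v_j$, where $|v_j|$ is the length. There are at most $|v_j|-1$ occurrences, so
$$E\,\frac1{N+1}\sum_i\pi_i^2f_j(v^i)^2\le2Ef_j(v_j)^2 .$$
Since $E(N+1)^2=5$, the Cauchy–Schwarz inequality gives
$$E\sum_i\pi_i|f_j(v^i)|\le\big(10\,Ef_j(v_j)^2\big)^{1/2}.$$
The same holds for $-+$. As $a_+a_-\le2Ln\min(a_+,a_-)$, we get
$$\Big|\frac d{dt}E_tf\Big|\le4\sqrt{10}\,Ln\sum_j\big(Ef_j(v_j)^2\big)^{1/2}\le2\sqrt{10}\,Ln\sqrt{2n}\le9Ln^{3/2}.$$
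Integrate over $[0,\delta]$ and use (4). $\blacksquare$

### 2.2 The two input densities are Hölder continuous

Suppose that $p,q$ are positive and continuous on an interval that carries their mass and is preserved by $\tau_t$. Let $F_t$ be the distribution function of $(p+q_t)/2$. It maps the pooled points to a Poisson process of rate $\lambda$ on $[0,1]$. Given these positions the labels are independent, and the label at $u$ has mean $\mu_t(u)$, where
$$\mu_t=\frac{p-q_t}{p+q_t}\circ F_t^{-1},\qquad \partial_t\int_0^u\mu_t=\Delta_t(u),\qquad \Delta_t=\frac{k_t\,p\,q_t}{p+q_t}\circ F_t^{-1}. \tag{6}$$
The middle identity follows from $\int_0^u\mu_t=P(Y\le F_t^{-1}(u))-u$ and $\partial_tF_t=-k_tq_t/2$.

Under $(B_2)$, the maps $\tau_t$ and $F_t$ are uniformly bi-Lipschitz on $[0,1]$. Also $\tau_t^{-1}$, $\tau_t'$ and $F_t^{-1}$ differ by $O(t)$ from their values at $t=0$. Hence
$$|\mu_t|\le1-c,\quad [\mu_t]_s+[\Delta_t]_s\le C,\quad \Delta_t(0)=\Delta_t(1)=0,\quad \|\Delta_t-\Delta_0\|_\infty\le Ct^s. \tag{7}$$

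**Proposition 2.2.** *Under $(B_2)$, $d_n(\delta)\le Cn^{\beta_s}\delta$, where $C$ depends only on $s$ and $L$.*

**Proof.** We first bound the information in a word of given length.

**Lemma 2.1.** *Let $U_1<\dots<U_N$ be uniform order statistics on $[0,1]$. Given them, let $w_1,\dots,w_N$ be independent signs with means $\mu(U_i)+t\Delta'(U_i)$, where $|\mu|\le1-c$ and $\Delta$ is $C^1$. The Fisher information of $w$ at $t=0$ is at most*
$$C[\Delta]_s^2\,N^{2-s}\exp\big(CN[\mu]_s^{2/(1-s)}\big),$$
*where $C$ depends only on $c$ and $s$.*

*Proof of the lemma.* Let $\nu$ be the law of independent signs with means $m_i=\mu(i/N)$. Put
$$\chi_i=\frac{w_i-m_i}{\sqrt{1-m_i^2}},\qquad \epsilon_i=\frac{\mu(U_i)-m_i}{\sqrt{1-m_i^2}} .$$
The products $\chi_A=\prod_{j\in A}\chi_j$ are orthonormal in $L^2(\nu)$. Let $E$ denote expectation over the $U_i$. At $t=0$, the density of $w$ with respect to $\nu$ and its derivative are
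$$\Lambda=E\prod_i(1+\epsilon_i\chi_i),\qquad \dot\Lambda=\sum_A\sum_{i\notin A}\frac{c_{i,A}}{\sqrt{1-m_i^2}}\,\chi_i\chi_A,\qquad c_{i,A}=E\Big[\Delta'(U_i)\prod_{j\in A}\epsilon_j\Big].$$

Put $x=[\mu]_s^2N^{1-s}$ and $\mathcal E=\max_j|\epsilon_j|$. The Dvoretzky–Kiefer–Wolfowitz inequality [9] gives $P(\max_j|U_j-j/N|>z)\le2e^{-2Nz^2}$. Consequently
$$\big(E\,\mathcal E^{r/s}\big)^{2s}\le(Cxr^s/N)^r,\qquad r\ge1. \tag{8}$$

Next let $h$ be a bounded unimodal density on $[0,1]$. Each set $\{h>z\}$ is an interval, of length $l(z)$ say, and $\int l(z)\,dz=1$. Therefore
$$\Big|\int\Delta'h\Big|\le[\Delta]_s\int_0^{\|h\|_\infty}l(z)^s\,dz\le[\Delta]_s\|h\|_\infty^{1-s}.$$
We apply this to the conditional density $h$ of $U_i$ given $(U_j)_{j\in A}$.

Let $i-a$ and $i+b$ be the neighbours of $i$ in $A\cup\{0,N+1\}$, and put $\ell=U_{i+b}-U_{i-a}$, with $U_0=0$ and $U_{N+1}=1$. Then $h$ is a Beta$(a,b)$ density on an interval of length $\ell$. It is log-concave, with variance at least $\ell^2(a\wedge b)/(3(a+b)^2)$. A log-concave density is bounded by the reciprocal of its standard deviation [8, Lemma 5.5]. Since $E(1/\ell)=N/(a+b-1)$, it follows that $E\|h\|_\infty\le CN(a\wedge b)^{-1/2}$.

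For $|A|=r\ge0$, Hölder's inequality and (8) now give
$$c_{i,A}^2\le[\Delta]_s^2\,(E\|h\|_\infty)^{2-2s}\big(E\,\mathcal E^{r/s}\big)^{2s}\le C[\Delta]_s^2N^{2-2s}(a\wedge b)^{s-1}(Cxr^s/N)^r .$$
For fixed $A$, each value of $a\wedge b$ occurs for at most $2(r+1)$ indices $i$, so $\sum_i(a\wedge b)^{s-1}\le C(r+1)N^s$. There are at most $N^r/r!$ sets $A$, and each product of degree $r+1$ arises from $r+1$ pairs $(i,A)$. The part $\dot\Lambda_r$ of degree $r+1$ thus satisfies
$$\|\dot\Lambda_r\|_2^2\le C(r+1)^2[\Delta]_s^2N^{2-s}(Cxr^s)^r/r! .$$

By hypercontractivity [11, Chapter 10], a polynomial of degree $d$ in independent signs with means in $[-1+c,1-c]$ has $L^4$ norm at most $C^d$ times its $L^2$ norm. Using $r^r\le e^rr!$ and then $y^r/r!\le2^{-r}e^{2y}$, we obtain
$$\|\dot\Lambda\|_4\le C[\Delta]_sN^{1-s/2}\sum_{r\ge0}\frac{(Cx)^{r/2}}{(r!)^{(1-s)/2}}\le C[\Delta]_sN^{1-s/2}\exp\big(Cx^{1/(1-s)}\big).$$

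Finally, $1+\epsilon_i\chi_i\ge c/2$, the $\chi_i$ are bounded, and $NE\,\mathcal E^2\le Cx$ by (8). Jensen's inequality gives $\log\Lambda\ge\sum_i(E\epsilon_i)\chi_i-Cx$. Hoeffding's lemma then gives $\|\Lambda^{-1}\|_2\le e^{Cx}$. The Fisher information equals $\int\dot\Lambda^2\Lambda^{-1}d\nu\le\|\dot\Lambda\|_4^2\|\Lambda^{-1}\|_2$, and the lemma follows. $\square$

We return to the proposition. By approximation, at the cost of doubling $L$, we may take $p,q$ smooth. Then $\partial_t\mu_t=\Delta_t'$.

Cut $[0,1]$ into $J=\lceil n^{(1-s)/(1+s)}\rceil$ equal intervals. Their words are independent, and their lengths $N$ are Poisson with mean $m=2n/J\ge1$ for every $t$. On the interval starting at $u_0$, apply the lemma with
$$\mu(v)=\mu_t(u_0+v/J),\qquad \Delta(v)=J\Delta_t(u_0+v/J).$$
By (7), $[\Delta]_s\le CJ^{1-s}$ and $[\mu]_s^{2/(1-s)}\le CJ^{-2s/(1-s)}\le C/m$. Also $E[N^{2-s}e^{CN/m}]=O(m^{2-s})$ for $m\ge1$. The total Fisher information of the $J$ words is therefore
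$$I_t\le CJ\cdot J^{2-2s}m^{2-s}\le Cn^{2-s}J^{1-s}. \tag{9}$$
The right side is at most $Cn^{2\beta_s}$. Since $w$ is the concatenation of these words, $|\frac d{dt}E_tf|\le I_t^{1/2}$. Integrate and use (4). $\blacksquare$

**Remark 2.1.** Suppose in addition that $p=q$. Then $\|\mu_t\|_\infty\le C\delta^s$ for $t\le\delta$. So (8) holds with $x=N\delta^{2s}$ and without the factor $r^s$, and the exponential in the lemma becomes $\exp(CN\delta^{2s})$. We may thus take $J=\lceil n\delta^{2s}\rceil$ in (9), which gives
$$d_n(\delta)\le C\delta\,n^{1-s/2}(1+n\delta^{2s})^{(1-s)/2}.$$
At $\delta=n^{-\beta_s}$ this decays as a power of $n$, because $\beta_s>1/(1+s)$. Equal inputs therefore never attain the exponent $\beta_s$.

### 2.3 Tests that are not based on ranks

**Proposition 2.3.** *Fix input densities $p,q$, together with $k$, $\delta$ and $n$. In Case 1 or Case 2, every test satisfies*
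$$\inf_g|\Pi(g,\delta)-\Pi(g,0)|\le d_n(\delta),$$
*where $g$ ranges over the increasing $C^\infty$ diffeomorphisms of $\mathbb R$.*

**Proof.** Average over the input samples and any randomization. The test becomes a function $\varphi\in[0,1]$ of the $N=2n$ outputs $g(Z_1),\dots,g(Z_N)$, where the $Z_i$ have densities $p$ or $q_t$.

Fix $\eta>0$. Approximate $p,q_0,q_\delta$ in $L^1$ by step densities carried by short disjoint compact intervals $I_1<\dots<I_R$. For $t\in\{0,\delta\}$, the law of $(Z_i)$ is then within $\eta$, in total variation, of a law with the following property: the $Z_i$ fall in distinct intervals and, given these intervals, are independent and uniform.

For a set $S=\{r_1<\dots<r_N\}\subset\mathbb N$ and a permutation $\pi$, let $\Phi_\pi(S)$ be the mean of $\varphi$ over $\prod_i[2r_{\pi(i)},2r_{\pi(i)}+1]$. Colour $S$ by the vector $(\lfloor\Phi_\pi(S)/\eta\rfloor)_\pi$. There are finitely many colours. By Ramsey's theorem, there are integers $l_1<\dots<l_R$ all of whose $N$-subsets have the same colour.

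Choose $g$ mapping each $I_j$ affinely onto $[2l_j,2l_j+1]$. The common colour, multiplied by $\eta$, defines a rank test. Its rejection probability is within $3\eta$ of $\Pi(g,t)$ for $t\in\{0,\delta\}$. Hence $|\Pi(g,\delta)-\Pi(g,0)|\le d_n(\delta)+6\eta$. $\blacksquare$

This bound concerns the least favourable $g$. It does not limit the power of a non-rank test at one particular $g$.

## 3 The test statistic

We work in Case 2, since in Case 1 the input samples can be simulated. For a complex number $z$ put
$$T_z(w)=\operatorname{Re}\sum_{i<j}w_iw_j\,z^{\,j-i-1}. \tag{10}$$
For a nonempty word, $T_0$ is the length plus one, minus twice the number of runs.

### 3.1 Construction and level

Let $(\lambda_j)_{j\ge1}$ be a geometric sequence with ratio at least $2$, and let $(z_j)$ be complex numbers. Given a level $\alpha\in(0,1)$, choose an integer $B$ with $2^{2-B}\le\alpha$. Let $J$ now be the largest index with $B\lambda_J\le n$; if there is none, accept $H_0$. For $j\le J$ put
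$$B_j=B+J-j,\qquad R_j=\lfloor n/(B_j\lambda_j)\rfloor\ge1 .$$

For each $j$, read from the start of each of the four samples $B_jR_j$ consecutive batches, with independent Poisson$(\lambda_j/2)$ sizes. Pair the batches of the two inputs and compute $T_{z_j}$ on each pair. Averaging in groups of $R_j$ gives $B_j$ input averages. Obtain $B_j$ output averages in the same way.

The test rejects if, for some $j$ at which no sample runs out, the output averages are all strictly above, or all strictly below, every input average.

**Proposition 3.1.** *The test has level at most $\alpha$ for every $n$ and all continuous input distributions, and its power against (3) does not depend on $g$. Suppose that for some $j\le J$, at intensity $\lambda_j$,*
$$|E_\delta T_{z_j}-E_0T_{z_j}|\ge\gamma,\qquad \operatorname{Var}_0T_{z_j}\le v,\qquad \operatorname{Var}_\delta T_{z_j}\le v.$$
*Then*
$$1-\Pi(g,\delta)\le\frac{16B_j^2\lambda_jv}{n\gamma^2}+\frac8n. \tag{11}$$

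**Proof.** The test uses only words, so its power does not depend on $g$. Extend the samples to infinite sequences. Under $H_0$ the $2B_j$ averages are i.i.d., so they separate with probability at most $2/\binom{2B_j}{B_j}\le2^{1-B_j}$. These bounds sum to at most $2^{2-B}$.

Under $H_1$, each average deviates from its mean by $\gamma/2$ or more with probability at most $4v/(R_j\gamma^2)$, and $R_j\ge n/(2B_j\lambda_j)$. The number of observations needed from each sample is Poisson with mean at most $n/2$. It exceeds $n$ with probability at most $2/n$. A union bound gives (11). $\blacksquare$

### 3.2 Behaviour of the statistic under $H_1$

Assume that (6) applies and that $|z|<1$. Put
$$\zeta=\lambda(1-z)=a-i\omega,\qquad K(u)=\operatorname{Re}e^{-\zeta|u|},$$
and extend $\mu_t$ and $\Delta_t$ by zero outside $[0,1]$. The Fourier transform of $K$ is
$$\widehat K(\xi)=\frac a{a^2+(\xi-\omega)^2}+\frac a{a^2+(\xi+\omega)^2}.$$

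If $N$ counts the points in $(u,v)$, then $Ez^N=e^{-\zeta(v-u)}$. Mecke's formula thus gives $E_tT_z=\frac{\lambda^2}2\int\mu_t\,(K*\mu_t)$. By (6), $\mu_\delta=\mu_0+D'$, where $D=\int_0^\delta\Delta_t\,dt$ is Lipschitz and vanishes at $0$ and $1$. Integrating by parts,
$$E_\delta T_z-E_0T_z=\lambda^2\Big(-\int_0^1DG+Q\Big), \tag{12}$$
where
$$G(u)=(K*\mu_0)'(u)=\operatorname{Re}\Big[\zeta\int_0^\infty e^{-\zeta x}\{\mu_0(u+x)-\mu_0(u-x)\}\,dx\Big],\qquad Q=\frac1{4\pi}\int\xi^2\widehat K|\widehat D|^2\ge0. \tag{13}$$

For the variance, let $A_+(u)=\sum_{r\ge1}z^{r-1}w_{(r)}$, where $w_{(r)}$ is the $r$th letter to the right of $u$. Define $A_-(u)$ likewise on the left. These two variables are independent. Inserting a letter $\sigma$ at $u$ changes $T_z$ by
$$\operatorname{Re}\{\sigma(A_-+A_+)+(z-1)A_-A_+\}. \tag{14}$$
For $z=0$ we have $|A_\pm|\le1$, so the Poincaré inequality gives $\operatorname{Var}_tT_0\le9\lambda$.

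## 4 Two examples attaining the bounds

Take continuous functions $\mu:(0,1)\to(-1,1)$ and $b:(0,1)\to(0,\infty)$ with $\int_0^1\mu=0$. Let $F^{-1}$ be a primitive of $(1-\mu^2)/b$, and set
$$p=\frac b{1-\mu}\circ F,\qquad q=\frac b{1+\mu}\circ F. \tag{15}$$
These are probability densities, because their integrals are $\int_0^1(1\pm\mu)=1$. In (6) they give
$$F_0=F,\qquad \mu_0=\mu,\qquad \Delta_0=\tfrac12\,b\cdot(k\circ F^{-1}).$$
In both examples $\mu$ and $b$ oscillate a quarter of a period apart. This makes the linear term of (12) large.

### 4.1 Smooth inputs

Put $\theta(u)=-\int_u^1e^{1/v}\,dv$, and use (15) with
$$\mu=\frac14\Big(\cos\theta-\int_0^1\cos\theta\Big),\qquad b(u)=u(1-u)\big(2+\sin\theta(u)\big).$$
Then $F^{-1}$ maps $(0,1)$ onto $\mathbb R$. The densities $p,q$ are positive and $C^\infty$ on $\mathbb R$, and bounded by $3/2$.

**Proposition 4.1.** *For these inputs and $k\equiv1$, the test with $\lambda_j=2^j$ and $z_j=0$ has power tending to one whenever $\delta_n\to0$ and $n^{3/2}\delta_n/\log^3n\to\infty$.*

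**Proof.** Here $\zeta=\lambda$, which we take large. Since $|\theta''|=\theta'\log^2\theta'$, we have $|\theta''|/(\lambda^2+\theta'^2)\le C\log^2\lambda/\lambda$. Let $x_+=1-u$ and $x_-=u$. One integration by parts gives
$$\lambda\int_0^{x_\pm}e^{-\lambda x+i\theta(u\pm x)}dx=\frac{\lambda e^{i\theta(u)}}{\lambda\mp i\theta'(u)}+O\Big(e^{-\lambda x_\pm}+\frac{\log^2\lambda}\lambda\Big).$$
The constant term of $\mu$ contributes $O(e^{-\lambda x_+}+e^{-\lambda x_-})$ to $G$. Hence
$$G=-\tfrac12\rho\sin\theta+R,\qquad \rho=\frac{\lambda\theta'}{\lambda^2+\theta'^2},\qquad \int_0^1|R|\le\frac{C\log^2\lambda}\lambda .$$

The function $u(1-u)\rho/\theta'$ is $O(1/\lambda)$ and has total variation $O(1/\lambda)$. Integration by parts therefore gives $\int u(1-u)\rho\,e^{ir\theta}du=O(1/\lambda)$ for $r=1,2$. Since $\Delta_0=b/2$,
$$-\int\Delta_0G=\frac18\int_0^1u(1-u)\rho\,du+O\Big(\frac{\log^2\lambda}\lambda\Big)\ge\frac c{\log^3\lambda}.$$
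The last step uses $\rho\ge c$ on the interval where $\log\lambda\le1/u\le1+\log\lambda$.

We next show that $|\Delta_t(u)-\Delta_0(u)|\le Ct\,\theta'(u)$. As $\Delta_t$ is bounded, we may assume $t<e^{-1/u}$. Then $\theta'(v)\le C\theta'(u)$ for $|v-u|\le3t/2$. From $F(\cdot-t)\le F_t\le F$, the point $y=F_t^{-1}(u)$ lies in $[F^{-1}(u),F^{-1}(u)+t]$. So $F(y)$ and $F(y-t)$ are within $3t/2$ of $u$. The claim follows from (6) and (15), since $b/(1\mp\mu)$ has derivative $O(\theta')$ and $xx'/(x+x')$ is Lipschitz on $(0,\infty)^2$.

Now $\rho\theta'\le\lambda$ and $Q\ge0$, so for large $\lambda$ formula (12) yields
$$E_\delta T_0-E_0T_0\ge\lambda^2\delta\Big(\frac c{\log^3\lambda}-C\lambda\delta\Big).$$
Take the largest $j\le J$ with $\lambda_j\delta_n\log^3\lambda_j\le c'$, where $c'$ is small. Then $j\to\infty$. By (11) with $v=9\lambda_j$, the probability of accepting is at most
$$\frac{CB_j^2\log^6n}{n\lambda_j^2\delta_n^2}+\frac8n .$$
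If $j=J$, the first term is $O(\log^6n/(n^3\delta_n^2))$. Otherwise $\lambda_j\delta_n\ge c/\log^3n$, and it is $O(\log^{14}n/n)$. Both bounds tend to zero. $\blacksquare$

### 4.2 Hölder inputs

Fix $0<s<1$ and $L>1$. Put $\omega_j=2^j\pi$. Let $r(j)$ be the exponent of $2$ in the integer $j$, and put $\psi_j(u)=u^{r(j)}/(1+r(j))$, so that $|\psi_j|,|\psi_j'|\le1$ on $[0,1]$. Use (15) with $F^{-1}(0)=0$ and
$$\mu(u)=\varepsilon\sum_{j\ge1}\omega_j^{-s}\cos\omega_ju,\qquad b(u)=b_0\Big(1+\varepsilon\sum_{j\ge1}\omega_j^{-s}\psi_j(u)\sin\omega_ju\Big),$$
where $b_0$ is chosen so that $F^{-1}(1)=1$.

Both series are $s$-Hölder, as one sees by splitting an increment at $\omega_j\approx1/|u-v|$. Thus $p-1$ and $q-1$ have Hölder norm $O(\varepsilon)$. We fix $\varepsilon$ so small that $p,q$ satisfy $(B_2)$. The test uses
$$\lambda_j=\omega_j^{1+s},\qquad z_j=1-3\omega_j^{-2s}+i\omega_j^{-s}.$$

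**Proposition 4.2.** *Let $k(0)=k(1)=0$, with $k$ not identically zero on $[0,1]$. For these inputs, the test has power tending to one whenever $\delta_n\to0$ and $n^{\beta_s}\delta_n\to\infty$.*

**Proof.** Constants may now depend on $k$, but not on $j$. Take $j$ large and drop it from the notation. Then $\zeta=a-i\omega$ with $a=3\omega^{1-s}$, and
$$1-|z|^2\sim5\omega^{-2s},\qquad|1-z|^2\sim\omega^{-2s}.$$

If $\|f\|_\infty+[f]_s\le C$ on $[0,x_0)$, where $x_0\le\infty$, then
$$\Big|\int_0^{x_0}f(x)e^{-\zeta x}dx\Big|\le C/\omega. \tag{16}$$
Indeed, smoothing at scale $1/\omega$ gives $f=f_1+f_2$ with $|f_1|\le C\omega^{-s}$, $|f_2|\le C$ and $|f_2'|\le C\omega^{1-s}$. Bound the first integral directly and integrate the second by parts. In particular, (13) shows that $|G|\le C$ on $[0,1]$.

*The variance.* By Mecke's formula, (7) and (16),
$$|E_tA_+(u)|=\lambda\Big|\int_0^{1-u}\mu_t(u+x)e^{-\zeta x}dx\Big|\le C\omega^s .$$
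Let $V=\sup_uE_t|A_+(u)|^2$, which is finite because $|z|<1$. Inserting $\sigma$ at $v>u$ changes $A_+(u)$ by $z^N\{\sigma+(z-1)A_+(v)\}$, where $N$ counts the points in $(u,v)$. The two factors are independent, and $E|z|^{2N}=e^{-\lambda(1-|z|^2)(v-u)}$. The Poincaré inequality gives
$$V\le C\omega^{2s}+\frac{2+2|1-z|^2V}{1-|z|^2}\le C\omega^{2s}+\frac V2 .$$
So $V\le C\omega^{2s}$, and the same holds for $A_-$. Applying the Poincaré inequality to (14), we get $\operatorname{Var}_tT_z\le C\lambda\omega^{2s}$.

*The main term of the mean.* Let $\kappa=k\circ F^{-1}$, which is $C^1$. For $i\ne l$ we have $|\omega_i\pm\omega_l|\ge\omega_l/2$. Integrating by parts in the series for $b$ therefore gives
$$\int_0^1\Delta_0(u)\sin\omega_lu\,du=\frac{b_0\varepsilon}4\,\omega_l^{-s}\int_0^1\kappa\psi_l+O(1/\omega_l). \tag{17}$$

Let $G_\infty$ be defined as $G$, but with the series for $\mu$ used on the whole line. Then
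$$G_\infty(u)=-\varepsilon\sum_l\omega_l^{1-s}\widehat K(\omega_l)\sin\omega_lu .$$
By (13) and (16), on $[0,1]$ we have $G_\infty-G=\operatorname{Re}\{c_0e^{-\zeta u}+c_1e^{-\zeta(1-u)}\}$ with $|c_0|,|c_1|\le C$. By (16) again, $\int\Delta_0(G_\infty-G)=O(1/\omega)$.

For $l\ne j$ we have $\widehat K(\omega_l)\le Ca/\max(\omega_l,\omega)^2$. These indices contribute $O(a\omega^{-1-s})=O(\omega^{-2s})$ to $\int\Delta_0G_\infty$. For $l=j$ we have $\omega^{1-s}\widehat K(\omega)\to1/3$. Hence, as $j\to\infty$,
$$-\int\Delta_0G=\omega^{-s}\Big(\frac{b_0\varepsilon^2}{12}\int_0^1\kappa\psi_j+o(1)\Big).$$

*The remainders.* By (7) and the bound on $G$, $|\int(D-\delta\Delta_0)G|\le C\delta^{1+s}$. For $Q$, note that
$$\xi^2\widehat K(\xi)\le\frac{C\min(\xi^2,\omega^2)}a\le\frac{C\omega^3}a\int_0^{1/\omega}|e^{i\xi x}-1|^2dx .$$
Since $[D]_s\le C\delta$ on the line, Plancherel's identity gives
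$$Q\le\frac{C\omega^2}a\sup_{0\le x\le1/\omega}\|D(\cdot+x)-D\|_2^2\le C\delta^2\omega^{1-s}.$$
For $\omega\delta\le1$, formula (12) thus becomes
$$E_\delta T_z-E_0T_z=\lambda^2\delta\,\omega^{-s}\Big(\frac{b_0\varepsilon^2}{12}\int_0^1\kappa\psi_j+o(1)+O\big((\omega\delta)^s\big)\Big).$$

*The choice of $j$.* Since $\kappa\not\equiv0$, there is an integer $r\ge0$ with $\int_0^1\kappa(u)u^r\,du\ne0$. The indices with $r(j)=r$ form an arithmetic progression. Take the largest of them with $j\le J$ and $\omega_j\delta_n\le c'$, where $c'$ is small. Then $j\to\infty$, and the two means differ by at least $c\lambda_j^2\delta_n\omega_j^{-s}$. By (11), the probability of accepting is at most
$$\frac{CB_j^2}{n\delta_n^2\,\omega_j^{2-2s}}+\frac8n .$$

If the next index of the progression exceeds $J$, then $B_j$ is bounded and $\omega_j\ge cn^{1/(1+s)}$. The first term is then $O(n^{-2\beta_s}\delta_n^{-2})$. Otherwise $\omega_j\delta_n\ge c$, and the first term is at most
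$$C\omega_j^{2s}\log^2n/n\le Cn^{-(1-s)/(1+s)}\log^2n.$$
Both bounds tend to zero. $\blacksquare$

**Remark 4.1.** For these inputs, not knowing $g$ costs a power of $n$. The functions $\Psi_j(u)=\omega_j\int_0^u(1+\mu(v))\sin\omega_jv\,dv$ are uniformly bounded. Since $k_tq_t=kq+O(t^s)$,
$$\frac d{dt}E\,\Psi_j\big(F(\tau_t(\tilde Y))\big)=2\omega_j\int_0^1\Delta_0(u)\sin\omega_ju\,du+O(\omega_jt^s).$$
Take $j$ in the progression above, with $\omega_j\delta$ of small constant order. By (17), this bounded statistic changes its mean by at least $c\delta^s$ between $t=0$ and $t=\delta$. If $g$ were known, its sample average would detect every $\delta_n\to0$ with $\delta_n\gg n^{-1/(2s)}$. This exponent exceeds $\beta_s$ by
$$\frac1{2s}-\beta_s=\frac{(1-s)^2}{2s(1+s)}>0 .$$
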